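# Trailing and Leading Digits: The Complexity of Poisson HMM Inference with Counts in Binary

Claude

*Autonomous unpublished manuscript*

## Abstract

Generating functions give exact inference in Poisson hidden Markov models in time polynomial in the number of steps $K$ and the total observed count $Y$. This is only pseudo-polynomial, since the counts occupy $O(K\log Y)$ bits. We ask whether the dependence on $Y$ can be removed.

For exact answers we prove lower bounds on bit complexity. Given a prime $p$, it is #P-hard to find the position and value of the trailing $p$-adic digit of the rational part of the likelihood. In one fixed time-homogeneous model, where only the counts vary, a single low-order bit is ⊕P-hard. That bit can be computed in time $\tilde O(KY)$, but not in time $K^{O(1)}Y^{1-\varepsilon}$ unless the randomized Strong Exponential Time Hypothesis fails.

For numerical answers the dependence can be made polylogarithmic. Suppose the parameters are rational and the detection probabilities lie strictly between 0 and 1. Then a deterministic algorithm computes the log-likelihood, posterior means and posterior probabilities to within $2^{-b}$, in time polynomial in $b$ and the input length.

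## 1 Introduction

Inference on a chain is usually considered easy, because the forward algorithm passes one small message per step. When the hidden states are unbounded counts, it is less clear how small a message can be. Winner and Sheldon [20] showed that in a Poisson hidden Markov model (HMM) the probability generating function (PGF) of each message is a polynomial times an exponential. Their algorithm, PGF-FORWARD, obtains the exact likelihood in $O(KY^2)$ arithmetic operations.

The polynomial has degree up to $Y$, so its size is exponential in the length of the data. Faster polynomial arithmetic cannot change this. Is there a better representation, with cost polynomial in $\log Y$?

A small example shows the obstacle. Take arrival rate $1/4$, survival probability $1/2$ and detection probability $3/5$. Rescale the polynomial part of the message as in Section 3.1, and reduce it modulo 2. Three blocks of eight counts then act as follows.

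| Next eight counts | Polynomial modulo 2 | Effect on the exponents |
|---|---|---|
| 3, 0, 0, 0, 0, 0, 0, 0 | $1+s+s^2+s^3$ | list all settings of two bits |
| 0, 1, 0, 0, 0, 0, 0, 0 | $s+s^2+s^3+s^4$ | add one |
| 0, 0, 0, 0, 0, 0, 0, 4 | $s^4$ | keep those that carried into the third bit |

These counts have selected the one assignment that satisfies an AND gate.

Our first contribution extends this example to arbitrary formulas in conjunctive normal form, with only a constant number of spare bits. Exact inference in this one model is therefore ⊕P-hard. Under the randomized Strong Exponential Time Hypothesis (SETH), and up to factors polynomial in $K$, the optimal exponent of $Y$ for one bit of the answer is exactly 1. The bound concerns bit operations, and does not cover arithmetic on unbounded numbers at unit cost.

Our second contribution shows that this obstacle does not affect the leading digits. For rational parameters with detection probabilities in $(0,1)$, we compute the likelihood to $b$ bits of relative accuracy in time polynomial in $b$ and the input length. This holds however improbable the data are.

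**Related work.** Later PGF methods handle general offspring and arrival distributions [17, 21] and probabilistic programs [22]. Their running times are polynomial in $Y$. Saddlepoint [23] and moment-matching [3] approximations for related models are cheap for large counts, but do not reach a requested accuracy. We know of no published lower bound for the Poisson HMM, and no published algorithm polynomial in both $\log Y$ and $b$.

Classical hardness proofs for Bayesian networks put a formula into the graph and its tables [4, 16]. Here the graph is a chain and the formula is in the data. Encoding Boolean problems in the exponents of polynomials goes back to Plaisted [15], and Allender et al. [1] proved hardness for individual bits of numbers given by arithmetic programs.

Our algorithm borrows three ideas. The first is exponential tilting before a Fourier transform [13, 14]. The second is the Fourier sparsity of sums of independent variables [6]. The third is Gurvits's method for bounding coefficients from below [11].

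## 2 The Poisson HMM with Counts in Binary

Let $\rho\circ n$ denote a $\mathrm{Binomial}(n,\rho)$ variable. The model has $n_0=0$ and

$$n_k=\mathrm{Poisson}(\lambda_k)+\delta_{k-1}\circ n_{k-1},\qquad y_k=\rho_k\circ n_k,\qquad 1\le k\le K.$$

We set $\delta_0=\delta_K=0$ and $Y=\sum_k y_k$. The parameters are rational, all numbers are written in binary, and $B$ is the input length. Time means bit operations.

Define the evidence $e_k(n)=\mathrm{Binomial}(y_k\mid n,\rho_k)$ and the messages $\gamma_k(n)=\Pr(n_k=n,\,y_{1:k-1})$ and $\alpha_k(n)=\gamma_k(n)e_k(n)$. Their PGFs $\Gamma_k$ and $A_k$ satisfy $A_0=1$ and [20]

$$\Gamma_k(s)=e^{\lambda_k(s-1)}A_{k-1}(\delta_{k-1}s+1-\delta_{k-1}),\qquad A_k(s)=\frac{(\rho_ks)^{y_k}}{y_k!}\,\Gamma_k^{(y_k)}\big((1-\rho_k)s\big).\tag{1}$$

The likelihood is $L(y)=A_K(1)$.

**Existing approaches.** Truncation [5] stores the messages entry by entry, so it needs at least $\max_k y_k$ states. PGF-FORWARD stores $A_k$ as a polynomial with rational coefficients times an exponential that does not depend on the counts. Its exact output is thus the rational number

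$$R(y)=L(y)/L(0,\dots,0),$$

which we call the *rational part* of the likelihood.

**Exact queries.** The number $R(y)$ can have more than $Y$ digits, so printing it is trivially slow. A meaningful lower bound must concern a question with a short answer.

For a prime $p$, call a rational number *$p$-integral* if its denominator is prime to $p$. Such numbers can be reduced modulo powers of $p$. Every nonzero rational is uniquely $p^vu$ with $u$ and $1/u$ both $p$-integral. We write $v_p$ for the exponent $v$, and call the pair $(v,\ u\bmod p)$ the *trailing digit*.

## 3 Lower Bounds with Generating Functions Modulo a Prime

For each prime $p$, let $\mathcal M_p$ be the time-homogeneous model with

$$\lambda=\frac1{p^2},\qquad\delta=\frac12,\qquad\rho=\frac{2p-1}{2p+1}.$$

The example in the introduction is $\mathcal M_2$.

### 3.1 Operations on Exponents

The propositions in this section are proved in Appendix A. Put

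$$q=\frac1{2p+1},\qquad \kappa=\frac{\rho}{1-\rho},\qquad a_k=\lambda(1+q+\dots+q^{k-1}).$$

Let $\partial=d/ds$ and $(Tg)(s)=g(q(s+1))$. Define operators $O_k$ and scalars $c_k$ by

$$(O_k,\ c_k)=\begin{cases}\Big(\dfrac{s^{y_k}}{y_k!}(\partial+a_k)^{y_k},\ \ \kappa^{y_k}\Big)&\text{if }p^3\mid k,\\[2ex]\Big(s^{y_k}(1+\partial/a_k)^{y_k},\ \ \dfrac{(\kappa a_k)^{y_k}}{y_k!}\Big)&\text{otherwise.}\end{cases}$$

Let $g_0=1$ and $g_k=O_kTg_{k-1}$. The *normalized likelihood* is $N(y)=R(y)/(c_1\cdots c_K)$.

**Proposition 1** (Normal form). *In $\mathcal M_p$, every $g_k$ has $p$-integral coefficients, and $v_p(a_k)=v_p(k)-2$. Moreover,*

$$N(y)=g_K(2q),\qquad \mathbb E[n_K\mid y]=2q\left(a_K+\frac{g_K'(2q)}{g_K(2q)}\right).$$

Cut time into consecutive *blocks* of $p^3$ steps, with positions numbered from 1.

**Proposition 2** (Blocks). *Suppose a block has count $u$ at position $i$ and zeros elsewhere. Modulo $p$, it acts on the current polynomial as follows.*

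1. *If $i=p-1$, it multiplies by $(1+s)^u$.*
2. *If $i=p$, it multiplies by $s^u$.*
3. *If $i=p^3$, it sends each $s^x$ to $\binom xu s^x$.*

*If a sequence of blocks produces $g$, and we append $p-1$ zero counts, then $N(y)\equiv g(1)\pmod p$.*

Fix a width $w\ge1$ and work in $\mathbb F_p[s]/(s^{p^w}-1)$, where $g(1)$ is still defined. We view a sum of monomials $s^x$ as a multiset of *states* $x\bmod p^w$. A state is *valid* if, for $0\le i<w$, its base-$p$ digit $i$ is $p-2+\beta_i$ with $\beta_i\in\{0,1\}$. We then say that *cell* $i$ holds the bit $\beta_i$.

**Proposition 3** (Gates). *On a multiset of valid states, each of the following can be done by $O(p)$ blocks with counts below $p^w$.*

- ***Guess.*** *If cell $i$ holds 0 in every state, replace each state by two, with $\beta_i=0$ and $\beta_i=1$.*
- ***Require.*** *Keep exactly the states that satisfy a chosen condition of the form $\beta_i=1$, or $\beta_{i+1}=\beta_i$, or $\beta_{i+2}=1-\beta_i\beta_{i+1}$.*
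- ***Erase.*** *Set $\beta_i=0$ in every state, without changing the number of states.*

### 3.2 The Reduction for Poisson HMMs

The gates act on neighboring cells only. Each extra cell multiplies the counts by $p$, so we must evaluate a formula with very little workspace.

**Theorem 1.** *Let $\varphi$ be a conjunction of clauses and parity equations in $d\ge1$ variables, with $\#\varphi$ solutions. Let $p$ be prime. In time polynomial in $p$ and $|\varphi|$, one can construct counts $y_1,\dots,y_K<p^{d+O(1)}$ such that $N(y)\equiv\#\varphi\pmod p$ in $\mathcal M_p$.*

*Proof.* Multiply $g_0=1$ by a power of $s$ to obtain the valid state whose cells all hold 0. We maintain an ordered list of bits, stored in increasing cells. All other cells hold 0 and are called free. The positions of the entries are the same in every state and are known during the construction.

To copy an entry into a free neighboring cell, guess that cell and require equality. Erasing the original then moves the entry by one cell. With $O(w^2)$ such moves we can reach any placement of the list that preserves its order.

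Hence, whenever some cell is free, we can append a guessed bit, duplicate an entry, or delete an entry. We can also replace neighboring entries $u,v$ by their NAND $u\uparrow v$. To do so, place them directly below a free cell, guess that cell, require the NAND relation, and erase $u$ and $v$. Appending a guess doubles the number of states, and the other three operations map each state to exactly one state.

The standard planar crossover now exchanges neighbors. First, with $t=u\uparrow v$,

$$(u,v)\to(u,u,v,v)\to(u,t,v)\to(u,t,t,v)\to(u\uparrow t,\ t\uparrow v)\to(u\oplus v).$$

Then, with $t=u\oplus v$,

$$(u,v)\to(u,u,v,v)\to(u,t,v)\to(u,t,t,v)\to(v,u).$$

So with $O(1)$ spare cells we can bring a copy of any entry to the end of the list, and apply any Boolean function to the last two entries.

Guess $d$ bits. Evaluate $\varphi$ one literal at a time, using one accumulator for the current constraint and one for the conjunction. Require the result to be 1. This takes $w=d+O(1)$ cells and polynomially many gates, and leaves exactly $\#\varphi$ states. Append $p-1$ zeros and apply Proposition 2. ∎

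### 3.3 Hardness of Likelihoods and Moments

Randomized SETH [12] states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT in $d$ variables has no bounded-error algorithm with running time $O(2^{(1-\varepsilon)d})$.

**Theorem 2.**

*(i) Given $p$ and $y$, computing the trailing digit of $R(y)$ in $\mathcal M_p$ is #P-hard under polynomial-time Turing reductions.*

*(ii) In the fixed model $\mathcal M_2$, each of the following is ⊕P-hard to compute from $y$:*

- *the bit $N(y)\bmod 2$;*
- *the integer $v_2(R(y))$;*
- *the residue of $10\,\mathbb E[n_K\mid y]$ modulo 8, under the promise that this number is 2-integral.*

*Under randomized SETH, none of them can be computed in time $K^{O(1)}Y^{1-\varepsilon}$ for any $\varepsilon>0$.*

*(iii) In $\mathcal M_2$, the bit $N(y)\bmod2$ can be computed for every $y\neq0$ in time $\tilde O(KY)$.*

*Proof.* (i) The trailing digit of $u!$ has $v=\sum_{j\ge1}\lfloor u/p^j\rfloor$ and residue $(-1)^v\prod_j u_j!$, where the $u_j$ are the base-$p$ digits of $u$ [9]. Together with modular powering, this gives the trailing digit of $c_1\cdots c_K$ in time polynomial in $p$ and $B$. The trailing digit of $R(y)$ therefore yields $N(y)\bmod p$. Apply Theorem 1 for the first $d+1$ primes, whose product exceeds $2^d$, and recover $\#\varphi$ by Chinese remaindering. Computing $\#\varphi$ is #P-hard [18].

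(ii) The first two quantities each reveal the parity of $\#\varphi$ by Theorem 1, because $N(y)$ is odd exactly when $v_2(R(y))=v_2(c_1\cdots c_K)$.

For the third, modify the construction. Guess bits $z_0,z_1,\dots,z_d$, and require that $z_0=0$ or $z_1=\dots=z_d=0$. This leaves $2^d+1$ states. Compute the bit $\neg z_0\wedge\varphi(z_1,\dots,z_d)$, delete all other entries, and move this bit to cell 0. The resulting polynomial is

$$g\equiv(2^d+1-\#\varphi)+\#\varphi\cdot s.$$

Modulo 2 we get $g(1)\equiv1$ and $g'(1)\equiv\#\varphi$. Reducing the exponents modulo $2^w$ affects neither value. Append one zero count, so that $8\mid K-1$ and $g_K(s)\equiv g(s+1)$. Since $a_K=\frac14+qa_{K-1}$ and $v_2(a_{K-1})\ge1$, Proposition 1 gives

$$10\,\mathbb E[n_K\mid y]=1+4qa_{K-1}+4\,\frac{g_K'(2/5)}{g_K(2/5)}\equiv1+4\,\#\varphi\pmod 8.$$

This proves ⊕P-hardness of all three.

In both constructions $K=|\varphi|^{O(1)}$ and $Y\le K2^{d+O(1)}$. An algorithm with time $K^{O(1)}Y^{1-\varepsilon}$ would thus find the parity of $\#\varphi$ in time $2^{(1-\varepsilon)d}|\varphi|^{O(1)}$. Valiant and Vazirani [19] show how to add $O(d)$ random parity equations so that a satisfiable formula keeps exactly one solution with probability $\Omega(1/d)$. Repeating this $O(d)$ times decides satisfiability within the same time bound, which contradicts randomized SETH.

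(iii) Store $g_k\bmod2$, which has degree at most $Y$. By Appendix A, $O_k$ reduces to a shift, a coefficient mask, or $s^{y_k}(1+\partial)^{y_k}$. The last equals $s^{y_k}(1+y_k\partial)$, since $\partial^2\equiv0$. The map $T$ reduces to $s\mapsto s+1$, and takes $O(Y\log Y)$ operations by the recursion $T(f_0+s^{2^j}f_1)\equiv Tf_0+(1+s^{2^j})Tf_1$. ∎

The counts in the reduction are very unlikely under $\mathcal M_2$. Section 4.3 shows that this is not the source of the hardness.

## 4 Computing Leading Digits by Compression

We now show that numerical answers take polynomial time. We first compress the messages to achieve small absolute error. We then change the parameters so that absolute error implies relative error.

### 4.1 Operations on Real-Rooted Generating Functions

Let $\mathcal C$ be the class of functions $f(s)e^{as}$ where $a\ge0$ and $f$ is either zero or a polynomial with nonnegative coefficients and only real zeros. It is part of the classical Laguerre–Pólya class. The next two propositions are proved in Appendix B.

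**Proposition 4** (Real zeros). *Every $\Gamma_k$ and $A_k$ lies in $\mathcal C$. If $G(t)=\sum_n g(n)t^n$ lies in $\mathcal C$, then for every integer $y\ge0$,*

$$g(y)\ \ge\ \frac1{e\sqrt{y+1}}\ \inf_{t>0}\frac{G(t)}{t^y}.$$

**Proposition 5** (Compression). *Let $\ell\ge1$ be a perfect square. Let $g$ be a probability distribution with PGF $G$, mean $m$ and variance $\sigma^2$. Suppose that either*

- *$G\in\mathcal C$, or*
- *$g(n)=\rho\,\mathrm{Binomial}(y\mid n,\rho)$ with $\rho>0$ and $y\ge\ell$, so that $G(s)=s^y\big(\rho/(1-(1-\rho)s)\big)^{y+1}$.*

*Given $m$ and $\sigma$ to within 1, we can compute an interval $I$ of $M$ nonnegative integers, all within $35\ell(\sigma+1)$ of $m$, with the following property. Put $\omega=e^{2\pi i/M}$ and*

$$\tilde g(n)=\frac{\mathbb 1\{n\in I\}}{M}\sum_{\substack{-M/2<j\le M/2\\ |j|\le23\ell}}G(\omega^j)\,\omega^{-jn}.\tag{2}$$

*Then $\|g-\tilde g\|_1\le(M+4)e^{-\ell}$.*

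A message is thus described by an interval and at most $47\ell$ values of its PGF.

### 4.2 The Compressed-Forward Algorithm

Let $\epsilon=2^{-b}$ with $b\ge1$, and let $\ell=(C_0(B+b))^2$ for a large integer constant $C_0$. If $\rho_k=0<y_k$ for some $k$, the likelihood is zero. Otherwise we run the following algorithm.

**Algorithm 1** COMPRESSED-FORWARD

Start from $\tilde A_0=1$. For $k=1,\dots,K$:

1. Define $\tilde\Gamma_k(s)=e^{\lambda_k(s-1)}\tilde A_{k-1}(\delta_{k-1}s+1-\delta_{k-1})$.
2. If $\operatorname{Re}\tilde\Gamma_k(1)<\epsilon/2$, return 0.
3. Estimate the mean and variance of $\gamma_k/\Gamma_k(1)$ from finite differences of $\operatorname{Re}\tilde\Gamma_k$ at 1. Choose $I$ by Proposition 5.
4. Form $\tilde\gamma_k$ by (2), with $\tilde\Gamma_k$ in place of $G$.
5. If $y_k<\ell$, set $\tilde e_k=e_k$. Otherwise compress $\rho_ke_k$ by Proposition 5 and divide by $\rho_k$ to get $\tilde e_k$.
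6. Define $\tilde A_k(s)=\sum_n\tilde\gamma_k(n)\tilde e_k(n)s^n$.

Return $\operatorname{Re}\tilde A_K(1)$.

**Theorem 3.** *For every Poisson HMM with rational parameters, COMPRESSED-FORWARD returns $L(y)$ to within $2^{-b}$ in deterministic time polynomial in $B$ and $b$.*

*Proof.* Let $\Lambda=1+\sum_k\lambda_k$. For a large constant $C$, put

$$h=\Big(\frac{\epsilon}{C\Lambda}\Big)^5,\qquad \xi=\frac{h^3}{(100\ell)^K},\qquad \eta_k=(100\ell)^k\xi\le h^3.$$

We show by induction that $|\tilde A_k-A_k|\le\eta_k$ on the closed unit disk. This is clear for $k=0$.

*Lines 1 and 2.* The affine map preserves the disk, and $|e^{\lambda_k(s-1)}|\le1$ there. So $|\tilde\Gamma_k-\Gamma_k|\le\eta_{k-1}$. In Lines 2 and 3 we evaluate $\tilde\Gamma_k$ to within $h^3$. If Line 2 returns, then $L(y)\le\Gamma_k(1)\le\epsilon$ and the answer is correct. Otherwise $\Gamma_k(1)\ge\epsilon/4$.

*Line 3.* We have $\gamma_k(n)\le\Pr(n_k=n)$, and $n_k$ is Poisson with mean at most $\Lambda$. Hence $0\le\Gamma_k^{(j)}\le\Lambda^j$ on $[0,1]$. Differences at $1,\ 1-h,\ 1-2h$ therefore give $\Gamma_k(1)$, $\Gamma_k'(1)$ and $\Gamma_k''(1)$ to within $O(\Lambda^3h)$. The quantities

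$$m=\frac{\Gamma_k'(1)}{\Gamma_k(1)},\qquad\sigma^2=\frac{\Gamma_k''(1)}{\Gamma_k(1)}+m-m^2$$

then have error $O(\Lambda^5h/\epsilon^3)$. For large $C$ this determines $m$ and $\sigma$ to within 1.

*Lines 4 and 5.* The means and variances of the compressed distributions are at most $2^{O(B+b)}$. So is $1/\rho_k$ when it is used. Both compression errors are thus at most $\ell\,2^{O(B+b)}e^{-\ell}$. This is below $\xi$ for large $C_0$, because $\log(1/\xi)=O(B+b)+K\log(100\ell)$ and $K\le B$.

We round the stored coefficients at a further cost of $\xi$ in the 1-norm. An error of $\eta_{k-1}$ in one value $G(\omega^j)$ changes (2) by $\eta_{k-1}$ in that norm. Therefore

$$\|\tilde\gamma_k-\gamma_k\|_1\le47\ell\,\eta_{k-1}+2\xi,\qquad\|\tilde e_k-e_k\|_\infty\le2\xi.$$

*Line 6.* Since $\|\tilde e_k\|_\infty\le2$ and $\|\gamma_k\|_1\le1$, the error in $\tilde A_k$ is at most $94\ell\,\eta_{k-1}+6\xi\le\eta_k$. This completes the induction.

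**Implementation and Complexity.** The algorithm stores only the intervals and the rounded coefficients, and evaluates each $\tilde A_k$ at $O(\ell)$ points of the disk. Such an evaluation does not refer to earlier steps.

If $y_k\ge\ell$, expanding (2) twice writes $\tilde A_k(s)$ as a combination of $O(\ell^2)$ sums $\sum_n z^n$ over an interval, with $|z|\le1$. If $y_k<\ell$, it is a combination of $O(\ell)$ terms, each the coefficient of $t^{y_k}$ in

$$\sum_{n\in I}\big(z(1-\rho_k+\rho_kt)\big)^n.$$

In both cases we need sums $S_n=\sum_{j<n}x^j$, where $n\le2^{O(B+b)}$ and $x\in\mathbb C[t]/(t^\ell)$ has coefficient 1-norm at most 1. The rules $S_{2n}=S_n+x^nS_n$ and $S_{n+1}=1+xS_n$ compute them in $O(B+b)$ ring operations. Each operation magnifies errors by at most $2^{O(B+b)}$, so polynomially many bits of working precision suffice. ∎

### 4.3 Extracting Log-Likelihoods, Marginals and Means

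Theorem 3 is not yet enough, since $L(y)$ can be smaller than $2^{-Y}$. We use the fact that an exponential tilt of a Poisson HMM is again a Poisson HMM. The next two propositions are proved in Appendix C.

Assume $0<\rho_k<1$ for all $k$. For $t\in[0,\infty)^K$, write $t^y=\prod_kt_k^{y_k}$, with $0^0=1$. Starting from $h_{K+1}=1$, define

$$u_k=1-\rho_k+\rho_kt_k,\qquad w_k=1-\delta_k+\delta_kh_{k+1},\qquad h_k=u_kw_k,$$

and let $Z(t)=\exp\sum_k\lambda_k(h_k-1)$.

**Proposition 6** (Tilting). *The Poisson HMM with parameters $\lambda_k'=\lambda_kh_k$, $\delta_k'=\delta_kh_{k+1}/w_k$ and $\rho_k'=\rho_kt_k/u_k$ has joint distribution*

$$\Pr{}'(n_{1:K},y_{1:K})=\Pr(n_{1:K},y_{1:K})\,t^y/Z(t).$$

**Proposition 7** (Choosing the tilt). *In time polynomial in $B$ we can decide whether $L(y)>0$. If so, we can find in polynomial time a rational $t$, with $t_k>0$ exactly when $y_k>0$, whose tilted likelihood satisfies $L'(y)\ge2^{-O(B)}$. In the tilted model, every expected count is within 1 of the observed count.*

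**Theorem 4.** *Suppose the parameters are rational and $0<\rho_k<1$ for all $k$. A deterministic algorithm decides whether $L(y)>0$. If so, it computes each of*

$$\log L(y),\qquad\Pr(n_i=n\mid y),\qquad\mathbb E[n_i\mid y]$$

*to within $2^{-b}$. Its running time is polynomial in $b$ and the input length, which includes $i$ and $n$ in binary.*

*Proof.* Choose $t$ by Proposition 7. Theorem 3 with precision $b+O(B)$ gives $L'(y)$ to relative error $2^{-b-2}$. We then use

$$\log L(y)=\log L'(y)+\log Z(t)-\sum_{k:\,y_k>0}y_k\log t_k.$$

By Proposition 6, the two models have the same posterior. In the tilted model, insert after step $i$ a second survey of the same population, that is, a step with survival probability 1 and no arrivals. With detection probability 1 and count $n$, the new likelihood is $L'(y)\Pr(n_i=n\mid y)$.

With detection probability $\zeta$ and count 0, the new likelihood is $L''=L'(y)\,\mathbb E[(1-\zeta)^{n_i}\mid y]$. We have $|1-(1-\zeta)^n-n\zeta|\le\zeta^2n(n-1)$, and $n_i$ is Poisson under the prior. Hence $(L'(y)-L'')/\zeta$ is within $\zeta(\sum_k\lambda_k')^2$ of $L'(y)\,\mathbb E[n_i\mid y]$.

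Theorem 3 applies to both enlarged models. Because $L'(y)\ge2^{-O(B)}$, it suffices to take $\log(1/\zeta)$ and the precision polynomial in $B$ and $b$. ∎

Tilting also strengthens the lower bound. Proposition 6 gives $R'(y)=R(y)\,t^y$, so the trailing digit of $R'(y)$ yields that of $R(y)$. If the parameters may vary with time, the trailing digit therefore remains #P-hard even when every count is within 1 of its expectation.

## 5 Conclusion

Whether pseudo-polynomial time is necessary depends on which digits are wanted. Under randomized SETH, no representation can be built and queried for exact trailing digits in time $K^{O(1)}Y^{1-\varepsilon}$, even for one fixed model. For rational parameters with detection probabilities in $(0,1)$, the likelihood is available to $b$ bits of relative accuracy in time polynomial in $b$ and the input length.

Two questions remain. First, Theorem 2 does not exclude a short arithmetic program for $R(y)$, since reading bits from such programs is itself #P-hard [1]. A lower bound in that model is open. Second, we have neither optimized nor implemented COMPRESSED-FORWARD, so we do not know at what counts it overtakes PGF-FORWARD in practice.

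## A Proofs — Operations on Exponents

*Proof of Proposition 1.* Note that $1-\rho=2q$ and $a_k=qa_{k-1}+\lambda$, with $a_0=0$. We claim that

$$A_k(s)=c_1\cdots c_k\;g_k(2qs)\,e^{2qa_ks+\nu_k},$$

where $\nu_0=0$ and $\nu_k=\nu_{k-1}+qa_{k-1}-\lambda$. If this holds for $k-1$, then (1) gives

$$\Gamma_k(s)=c_1\cdots c_{k-1}\,(Tg_{k-1})(s)\,e^{a_ks+\nu_k}.$$

Differentiation acts on the polynomial factor as $\partial+a_k$, and $\rho s=\kappa\cdot2qs$. This proves the claim for $k$. When all counts vanish, $c_k=g_k=1$. The two formulas now follow from $L(y)=A_K(1)$ and $\mathbb E[n_K\mid y]=A_K'(1)/A_K(1)$.

Next,

$$a_k=p^{-2}q^{k-1}\,\frac{(2p+1)^k-1}{2p}.$$

The lifting-the-exponent lemma gives $v_p\big((x^k-1)/(x-1)\big)=v_p(k)$ for integers $x>1$ with $x\equiv1\pmod{2p}$. Hence $v_p(a_k)=v_p(k)-2$. There are three cases.

- If $v_p(k)\le1$, then $1/a_k\equiv0$. So $O_k$ is $p$-integral and reduces to multiplication by $s^{y_k}$.
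- If $v_p(k)=2$, then $v_p(a_k)=0$, so $O_k$ is $p$-integral. For $p=2$ it reduces to $s^{y_k}(1+\partial)^{y_k}$.
- If $v_p(k)\ge3$, then
$$O_ks^x=\sum_{j=0}^{y_k}\frac{a_k^j}{j!}\binom{x}{y_k-j}s^{x+j}.$$
For $j\ge1$ we have $v_p(j!)<j\le v_p(a_k^j)$. So $O_k$ is $p$-integral and $O_ks^x\equiv\binom x{y_k}s^x$.

Finally, $q\equiv1$, so $T$ is $p$-integral and reduces to $\tau:g(s)\mapsto g(s+1)$. ∎

*Proof of Proposition 2.* A zero count makes $O_k$ the identity, and $\tau^p$ is the identity modulo $p$. The block therefore acts as $\tau^{-i}O\tau^i$, where $O$ is the operator at position $i$.

For $i=p$ and $i=p^3$ this is $O$ itself, computed above. For $i=p-1$ it is $\tau s^u\tau^{-1}$, which is multiplication by $(s+1)^u$. After $p-1$ further zeros, $g_K(2q)\equiv g(2+p-1)\equiv g(1)$. ∎

*Proof of Proposition 3.* Lucas's theorem [8] says that $\binom xu\equiv\prod_j\binom{x_j}{u_j}\pmod p$, where $x_j$ and $u_j$ are base-$p$ digits. For $u<p^w$ this depends only on $x\bmod p^w$, so all three kinds of block act on states. They give four instructions, none of which needs the states to be valid.

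- *Add $u$*, for any integer $u$. Multiply by $s^{u\bmod p^w}$.
- *Split at $i$*, which replaces $x$ by $x$ and $x+p^i$. Multiply by $(1+s)^{p^i}\equiv1+s^{p^i}$.
- *Test $x_i=p-1$.* Use the third kind of block with $u=(p-1)p^i$.
- *Test $x_i\ne p-1$.* The third kind of block with $u=p^i$, repeated $p-1$ times, multiplies $s^x$ by $x_i^{p-1}$ and so tests $x_i\neq0$. Add $p^i$ before it and $-p^i$ after it.

Guess is a split at $i$, and requiring $\beta_i=1$ is the first test.

To erase, split at $i$, test $x_i=p-1$, and add $-p^i$. The two branches have digits $(p-2,\,p-1)$ or $(p-1,\,0)$. In each case exactly one survives, and it has caused no carry.

For the other conditions, let $j\in\{1,2\}$ and add $p^i$ to a valid state. A carry reaches digit $i+j$ exactly when $\beta_i\cdots\beta_{i+j-1}=1$. That digit then equals $p-1$ exactly when

$$\beta_{i+j}+\beta_i\cdots\beta_{i+j-1}=1.$$

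So the first test at digit $i+2$ imposes the NAND relation, and the second test at digit $i+1$ imposes equality. Adding $-p^i$ restores the surviving states. ∎

## B Proofs — Operations on Real-Rooted Generating Functions

*Proof of Proposition 4.* The class $\mathcal C$ is closed under products, and under affine substitutions with nonnegative coefficients. It is also closed under differentiation. Indeed, if $\deg f=D\ge1$, Rolle's theorem gives at least $D-1$ real zeros of $f'+af$, counted with multiplicity. This polynomial has degree at most $D$, so all its zeros are real. The first claim now follows from (1).

The inequality is a form of Gurvits's bound [11], and we include a proof. It is clear for $y=0$, so let $y\ge1$. The support of $g$ is an interval. If $g(y)=0$, the support lies on one side of $y$, and the infimum is zero.

Otherwise put $d_n=n!\,g(n)$. Every $H\in\mathcal C$ satisfies $HH''\le(H')^2$ on $[0,\infty)$, being a product of linear factors and an exponential. Taking $H=G^{(n-1)}$ at 0 shows that $(d_n)$ is log-concave. Hence some $r>0$ satisfies $d_n\le d_yr^{n-y}$ for all $n$, and so $G(t)\le d_yr^{-y}e^{rt}$. At $t=y/r$,

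$$\frac{G(t)}{t^y}\le g(y)\,\frac{y!\,e^y}{y^y}\le e\sqrt y\,g(y).\qquad∎$$

*Proof of Proposition 5.* Let $X$ have distribution $g$. In the first case, factoring $G$ writes $X$ as a Poisson variable plus independent Bernoulli variables. In the second, $X$ is $y$ plus $r=y+1$ independent geometric variables, and $\sigma^2=r(1-\rho)/\rho^2$.

*Tails.* We claim that

$$\log\mathbb E\,e^{u(X-m)}\le\frac{\sigma^2u^2}{2(1-c|u|)}\qquad\text{for }|u|<1/c,$$

with $c=1$ in the first case and $c=1/\rho$ in the second. The first case follows from Bennett's bound $\sigma^2(e^{|u|}-1-|u|)$. In the second, the cumulant of order $j\ge2$ is

$$r\sum_{n\ge1}n^{j-1}(1-\rho)^n\le r\sum_{n\ge1}n(n+1)\cdots(n+j-2)(1-\rho)^n=\frac{(j-1)!\,\sigma^2}{\rho^{j-2}},$$

and summing the cumulant series proves the claim.

The sub-gamma tail bound [2, §2.4] now gives $\Pr(|X-m|>\sigma\sqrt{2\ell}+c\ell)\le2e^{-\ell}$. In the second case, $r\ge\ell$ implies $\ell/\rho\le\ell+\sigma\sqrt\ell$. So in both cases the threshold is at most $4(\sigma\sqrt\ell+\ell)$.

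Given estimates $\hat m$ and $\hat\sigma$, let $I$ consist of the nonnegative integers within $4((\hat\sigma+1)\sqrt\ell+\ell)+1$ of $\hat m$. Then $I$ lies in the stated range, $\Pr(X\notin I)\le2e^{-\ell}$, and $M\le8\sigma\sqrt\ell+27\ell$.

*Frequencies.* With all $M$ frequencies included, (2) is the distribution of $X$ reduced modulo $M$ into $I$. This is within $4e^{-\ell}$ of $g$ in the 1-norm. Dropping frequency $j$ costs $|G(\omega^j)|$, so it suffices to bound each dropped value by $e^{-\ell}$.

If $\sigma\le\sqrt\ell$, then $M\le35\ell$ and nothing is dropped. Otherwise $M\le35\sigma\sqrt\ell$, and a dropped frequency $\theta=2\pi j/M$ satisfies $4\sqrt\ell/\sigma\le|\theta|\le\pi$. Hence

$$x:=\sigma^2(1-\cos\theta)\ge2\sigma^2\theta^2/\pi^2\ge3.2\,\ell.$$

In the first case, each Poisson or Bernoulli factor of variance $v$ has modulus at most $e^{-v(1-\cos\theta)}$, so $|G(e^{i\theta})|\le e^{-x}$. In the second case,

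$$|G(e^{i\theta})|=(1+2x/r)^{-r/2}\le(1+2x/\ell)^{-\ell/2}\le7.4^{-\ell/2}\le e^{-\ell}.\qquad∎$$

## C Proofs — Tilting

*Proof of Proposition 6.* The history of an individual consists of its arrival time $i$, its last time present $j$, and its set $S\subseteq\{i,\dots,j\}$ of detection times. By Poisson splitting [7], the numbers of individuals with each history are independent Poisson variables, with means

$$\lambda_i(1-\delta_j)\prod_{k=i}^{j-1}\delta_k\ \prod_{k\in S}\rho_k\prod_{k\in\{i,\dots,j\}\setminus S}(1-\rho_k).$$

Passing to the primed parameters multiplies this mean by

$$\frac{h_ih_{i+1}\cdots h_j}{\prod_{k=i}^ju_kw_k}\prod_{k\in S}t_k=\prod_{k\in S}t_k.$$

The sum of all the means changes from $\sum_k\lambda_k$ to $\sum_k\lambda_kh_k$. The probability of any collection of histories with counts $y$ is therefore multiplied by $t^y/Z(t)$. ∎

*Proof of Proposition 7.* Let $\mu_S$ be the expected number of individuals detected exactly at the times in $S$. The preceding proof shows that

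$$H(t):=\sum_k\lambda_kh_k=\sum_S\mu_S\prod_{k\in S}t_k.$$

Both $H$ and its partial derivatives are computed by the recursion for $h_k$.

Let $P=\{k:y_k>0\}$. All detection probabilities lie in $(0,1)$, so $\mu_{\{k\}}=\partial_kH(0)$ vanishes only if no individual can be present at time $k$. If this happens for some $k\in P$, then $L(y)=0$. Otherwise $L(y)>0$, and the formula for the means gives $\mu_{\{k\}}\ge2^{-O(B)}$ for $k\in P$.

*Finding $t$.* Set $t_k=e^{\theta_k}$ for $k\in P$ and $t_k=0$ otherwise. The function

$$F(\theta)=H(t)-\sum_{k\in P}y_k\theta_k$$

is convex. It is at least $\sum_{k\in P}(\mu_{\{k\}}e^{\theta_k}-y_k\theta_k)$, so it attains its minimum. At the minimum, $t_k\,\partial_kH(t)=y_k$ for $k\in P$. This gives first $t_k\le y_k/\mu_{\{k\}}\le2^{O(B)}$, and then $t_k\ge1/\partial_kH(t)\ge2^{-O(B^2)}$.

The minimizer thus lies in a known box of side $O(B^2)$. Within distance 1 of this box, $F$ and its first two derivatives are bounded by $2^{\mathrm{poly}(B)}$ and can be evaluated in time polynomial in $B$ and the number of digits. The ellipsoid method minimizes such a convex function to within $\zeta$ in time polynomial in $B$ and $\log(1/\zeta)$ [10, §4.3].

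Take $\zeta=2^{-\mathrm{poly}(B)}$ and round $e^\theta$ to a rational vector. For small enough $\zeta$, the value of $F$ is within 1 of its minimum. By the bound on the second derivatives, each coordinate of the gradient is also at most 1 in absolute value. That coordinate is $t_k\partial_kH(t)-y_k$, the expected count in the tilted model minus the observed count. For $k\notin P$, both counts are zero.

*Bounding $L'$.* By (1) and Taylor's formula, $A_k(s)$ is the coefficient of $t_k^{y_k}$ in $\Gamma_k(su_k)$. For fixed $s>0$, this function of $t_k$ lies in $\mathcal C$. Take $s=w_k$, which depends only on $t_{k+1},\dots,t_K$. Proposition 4 and (1) give

$$A_k(w_k)\ge\frac1{e\sqrt{y_k+1}}\ \inf_{t_k>0}\ t_k^{-y_k}\,e^{\lambda_k(h_k-1)}A_{k-1}(w_{k-1}).$$

Apply this for $k=K,\dots,1$, starting from $w_K=1$ and ending with $A_0=1$. We obtain

$$L(y)\ge\prod_{k=1}^K\frac1{e\sqrt{y_k+1}}\cdot\inf_{t>0}\frac{Z(t)}{t^y}.$$

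Since $Z$ is continuous and nondecreasing in each coordinate, the infimum equals $\exp(\min F-\sum_k\lambda_k)$. For our choice of $t$, it follows that

$$L'(y)=\frac{L(y)\,t^y}{Z(t)}\ge\frac1e\prod_{k=1}^K\frac1{e\sqrt{y_k+1}}\ge2^{-O(B)}.\qquad∎$$
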